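# Lower Approximation Bounds for Gradient Flow trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural tangent kernel arguments give approximation guarantees for gradient flow trained networks, at rates below those of classical methods. We show that such a loss cannot be avoided, even with infinite data and infinite training time. We consider ReLU networks with one hidden layer of width $m$ on the sphere $\mathbb S^{d-1}$, $d\ge3$, with Gaussian initialization. With high probability there is a target, with initial residual in the unit ball of $H^s$, whose error stays above $m^{-(1-\varepsilon)s/(d-1)}$ forever. This holds for all $0<s<1/2$, and for all $0<s<3/2$ if $d\ge7$. The number $\varepsilon>0$ does not deteriorate with the dimension. The linearization of the same network attains the classical rate $m^{-s/(d-1)}$ up to a logarithm.

## 1 Introduction

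On the sphere $\mathbb S^{d-1}$, splines, wavelets and suitably constructed neural networks with $m$ degrees of freedom satisfy

$$\inf_\theta\|f_\theta-f\|_{L_2}\lesssim m^{-s/(d-1)}\|f\|_{H^s}.\tag{1}$$

Welper [17] replaced the infimum by the outcome of gradient flow and proved an estimate of this kind for $s<1/2$, with a smaller exponent. That paper reads the deficit as a hidden form of over-parametrization. Having only upper bounds, it leaves open whether the deficit belongs to gradient flow or to the proof.

There is good reason to suspect the proof. A neural tangent kernel (NTK) argument ends once the weights have moved a little, whereas the flow goes on and the loss keeps decreasing. A lower bound must follow the nonlinear dynamics for all times.

We prove such a lower bound. To guarantee on a Sobolev ball the accuracy that classical methods obtain from $M$ degrees of freedom, gradient flow needs width at least $M^{1+\varepsilon}$. The networks themselves are expressive enough, so the loss is caused by training alone. The proof has four steps:

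1. Fine scale features of the target pin almost all neurons to their initial positions.
2. A coarser feature collapses the remaining neurons into a bounded number of clusters, which are too few to approximate it.
3. The clusters grow by a power of $m$, which could tear the pinned neurons loose. We place them on a regular polygon with alternating signs and balance them exactly, so that their forces on the pinned neurons almost cancel.
4. A monotonicity estimate shows that this configuration persists for all times.

The result concerns one hidden layer and the ReLU, whereas [17] treats any depth and smoother activations. It is a worst case bound: the bad target depends on the initialization. Our $\varepsilon$ is small, and the exact exponent remains open.

**Paper Organization.** Section 2 states the result and Section 3 proves the upper bounds it is compared with. Section 4 constructs the target and states the major lemmas, which are proven in Section 5. Section 6 collects estimates for ReLU ridge functions.

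**Literature Review.**

- *Approximation:* Liu, Mao and Xu [14] show that shallow ReLU networks with fixed, well distributed inner weights attain (1), and that random inner weights lose only a logarithm. Sigmoidal analogues are in [7]. Lower bounds from Kolmogorov widths, as in [6], do not separate a trained network from the best one.

- *Optimization:* Wide networks are analyzed by linearization [10, 4] or by mean field limits [3]. Spurious local minima are exhibited in [16]. Holzmüller and Steinwart [9] show that gradient descent can get stuck near an affine function. Boursier and Flammarion [2] show that the alignment of neurons at small initialization, described in [15], leads to a spurious stationary point for a data set with three points. Our second step uses this alignment mechanism. These papers do not bound approximation rates. Our fourth step tracks the distance to comparison weights, as in [11].

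- *Approximation and Optimization:* The closest works are the upper bounds [8, 17, 18]. Gentile and Welper [8] also observe reduced rates numerically. Their theorem trains only biases, which restricts the representable functions. Wojtowytsch and E [20] prove lower bounds in terms of training time, which vanish as $t\to\infty$. The recent paper [19] modifies the loss to obtain approximation guarantees for local minimizers.

## 2 Main Result

### 2.1 Notations

- $D:=d-1$ and $\mathbb S:=\mathbb S^{d-1}$, with normalized measure. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb S)$.
- $\lesssim$, $\sim$ and generic constants $c,C$ may depend on $d$ and $s$, but not on $m$. Throughout, $m$ is sufficiently large.
- $\hat w:=w/|w|$ and $\sigma_w(x):=\max\{w\cdot x,0\}$.

### 2.2 Setup

**Neural Networks.** We consider

$$f_\theta=\omega\sum_{i=1}^m a_i\sigma_{w_i},\qquad\theta=(w_1,\dots,w_m).$$

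The $w_i(0)\sim\mathcal N(0,I_d)$ are trained, the Rademacher signs $a_i$ are not, and all are independent. For the NTK scaling $\omega=m^{-1/2}$, this is the network of [17] with one hidden layer and ReLU activation. The mean field scaling is $\omega=m^{-1}$. By homogeneity, the frozen signs do not restrict the size of the coefficients.

**Training.** With the residual $\kappa:=f_\theta-f$, the weights follow

$$\frac{d}{dt}\theta=-\nabla\mathcal L(\theta),\qquad\mathcal L(\theta)=\tfrac12\|\kappa\|^2.\tag{2}$$

For bounded $f$, the right hand side is locally Lipschitz as long as no $w_i$ vanishes. In general we read (2) as a differential inclusion, allowing any slope in $[0,1]$ at the kink.

**Smoothness.** Every $f_\theta$ lies in the space $\mathcal X\subset L_2(\mathbb S)$ of sums of an even and a linear function. We therefore take targets in $\mathcal X\cap H^s(\mathbb S)$.

### 2.3 Result

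**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Assume:*

1. *$d\ge3$ and $0<s<\min\{\frac32,\frac{d-1}4\}$.*
2. *$m^{-1}\le\omega\le m^{-1/2}$.*

*Set $\varepsilon:=c_0\left(1-\frac{4s}{d-1}\right)$. Then, with probability tending to one as $m\to\infty$, there is a Lipschitz target $f\in\mathcal X$ with $\|\kappa(0)\|_{H^s}\le1$ for which (2) has a unique global solution, no $w_i(t)$ vanishes, and*

$$\|\kappa(t)\|\ge m^{-(1-\varepsilon)\frac{s}{d-1}}\qquad\text{for all }t\ge0.$$

For a given initialization, let $E_m$ be the supremum of $\lim_{t\to\infty}\|\kappa(t)\|$ over all $f\in\mathcal X$ with $\|\kappa(0)\|_{H^s}\le1$ and all solutions of (2). Let $E_m^{\rm lin}$ be the same quantity for the network linearized at $\theta(0)$.

**Corollary 2.2.** *Let $d,s,\varepsilon$ be as in Theorem 2.1 and $\omega=m^{-1/2}$. With probability tending to one,*

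$$E_m^{\rm lin}\lesssim\Big(\frac{m}{\log m}\Big)^{-\frac s{d-1}},\qquad m^{-(1-\varepsilon)\frac s{d-1}}\le E_m\lesssim m^{-\frac1{15}\frac s{d-1}}.$$

Hence polynomial over-parametrization is both necessary and sufficient, and the network is polynomially worse than its own linearization.

**Remark 2.3.** As in [17], smoothness is measured on the initial residual. Since $\mathbb E\|f_{\theta(0)}\|_{H^s}^2\lesssim1$ for $s<3/2$, the norm $\|f\|_{H^s}$ is also bounded in probability. The random events in [17] involve only the initial weights, so its bounds hold for all targets in a ball at once. Theorem 2.1 rules out the classical rate for guarantees of this form.

## 3 Comparison with the NTK

This section proves the two upper bounds of Corollary 2.2 by known arguments. Define

$$Tg(w):=\langle g,\sigma_w\rangle.$$

Spherical harmonics diagonalize $T$. On $\mathcal X$, the eigenvalue of degree $j$ has modulus $\sim(1+j)^{-(d+2)/2}$, see [1, Appendix D]. Thus $T$ is an isomorphism between the corresponding Sobolev spaces, with

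$$\|Tg\|_{H^{r+(d+2)/2}}\sim\|g\|_{H^r},\qquad g\in\mathcal X,\quad r\in\mathbb R.\tag{3}$$

**The linearization.** This is the rate of [14]. The tangent space contains all $\sigma_{w_i(0)}$. Let $g$ be the component of $\kappa(0)$ orthogonal to them. Then $Tg$ vanishes at the points $\hat w_i(0)$, whose mesh norm is $h'\lesssim(\log m/m)^{1/D}$ with high probability.

A function $u\in H^\tau(\mathbb S)$, $\tau>D/2$, that vanishes on such a set satisfies $\|u\|\lesssim h'^\tau\|u\|_{H^\tau}$, see [13]. Interpolation and (3) give $\|g\|_{H^{-s}}\lesssim h'^s\|g\|$. Hence $\|g\|^2=\langle g,\kappa(0)\rangle\lesssim h'^s\|g\|$.

**The network.** We have $\dot\kappa=-H_\theta\kappa$, where $H_\theta$ has the kernel $\frac{x\cdot x'}m\sum_i1_{w_i\cdot x>0}1_{w_i\cdot x'>0}$. Moreover $|w_i(t)-w_i(0)|\le t/\sqrt m$. By the Vapnik–Chervonenkis inequality, with high probability this kernel differs uniformly from that of $H:=\mathbb EH_{\theta(0)}$ by $\lesssim(t+\sqrt{\log m})/\sqrt m$.

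The operator $H$ is zonal and $\langle g,Hg\rangle\ge\|Tg\|^2$. Duhamel's formula and (3) yield

$$\|\kappa(t)\|\lesssim t^{-s/(d+2)}+t\big(t+\sqrt{\log m}\big)/\sqrt m.$$

Choose $t=m^{1/6}$ and use $6(d+2)\le15D$.

## 4 Proof Overview

### 4.1 Preliminaries

**Potentials.** We identify functions on $\mathbb S$ with their one-homogeneous extensions. We write $\nabla$ for Euclidean and $\nabla_{\mathbb S}$ for covariant derivatives, so that $\nabla V(w)=V(\hat w)\hat w+\nabla_{\mathbb S}V(\hat w)$. After rescaling time by $\omega$, the flow (2) reads

$$\dot w_i=a_i\nabla V(w_i),\qquad V=T(f-f_\theta).\tag{4}$$

From $\nabla Tg(w)=\int g(x)1_{w\cdot x>0}\,x\,dx$ we have, for $v,v'\in\mathbb S$,

$$|\nabla Tg(v)|\le\|g\|,\qquad|\nabla Tg(v)-\nabla Tg(v')|\lesssim\|g\|\,|v-v'|^{1/2}.\tag{5}$$

By (3), we can design the target through its potential.

**Scales.** Set

$$
\begin{aligned}
&h=m^{-1/D},&&\Theta=m^{-1/2}h^{-2s},&&N=m^{2\varepsilon}=\Theta^{-4c_0},\\
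&R=hN^{1/D},&&A=R^{3/2+s}/\log m,&&K=A/R^2,\\
&\rho_0=N^{-1/(3d)},&&\ell=RN^{-11},&&k=\lceil N\rho_0^{-3D/2}\rceil\le N^{3/2},\\
&t_0=N^{110}/K,&&t_1=N^{115}t_0.
\end{aligned}
$$

Here $h$ is the typical distance between neurons, and $R$ is the scale of the feature that is never learned.

We write $x\lessapprox y$ if $x\le N^Cy$ for large $m$, with an *absolute* exponent $C$. This absorbs constants and logarithms. Only finitely many exponents occur and none depends on $c_0$. We fix $c_0$ so small that $N^C\Theta^{1/100}\to0$ for all of them.

We use three integers independent of $m$. The first is $p=120d$, so that $\rho_0^p=N^{-40}$. The second is $n$, with $n^2\ge20dp$ and $\rho_0^{\,n-d-3}\le m^{-d-15}$. The third is a large odd number $B$, chosen in Lemma 4.2.

**Coordinates.** For $v=(v^1,\dots,v^d)$ in the upper hemisphere, define

$$\zeta=\frac{(v^1,\dots,v^D)}{R(1+v^d)},\qquad\rho e^{\mathrm i\phi}=\frac{2(\zeta_1+\mathrm i\zeta_2)}{1+|\zeta|^2},\qquad\rho=\sin\alpha,\quad\alpha\in[0,\tfrac\pi2].$$

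Extend $\rho,\phi,\alpha$ evenly to $\mathbb S$. Stereographic projection is conformal, so the round metric is $\Lambda^2g_0$ with

$$\Lambda=R\frac{1+|\zeta|^2}{1+R^2|\zeta|^2},\qquad g_0=\frac{4|d\zeta|^2}{(1+|\zeta|^2)^2}=d\alpha^2+\sin^2\alpha\,d\phi^2+\cos^2\alpha\,g_{\mathbb S^{D-2}}.$$

The set $\Omega:=\{\rho\ge\rho_0^3\}$ has two components, within distance $RN$ of the poles. On $\Omega$ we have $|\zeta|\le2\rho_0^{-3}$ and

$$R\le\Lambda\le5R\rho_0^{-6}\le\min\{RN,m^{-1/(2D)}\}.\tag{6}$$

For $\rho_0^3\le t\le\frac12$, the set $\{\rho\ge t\}$ has measure $\sim Nt^{-D}/m$.

Let $\chi$ be smooth and non-increasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define

$$Y=\rho^p\cos n\phi,\qquad U_0=A\big[1-\chi(\rho/2\rho_0^3)\big](Y+Y^B),\qquad I=\cot\alpha\,|\sin n\phi|^{-p/n^2}.$$

The function $U_0$ is the main part of the potential, and $I$ is constant on the gradient lines of $Y$. The chain rule gives

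$$|\nabla_{\mathbb S}^jU_0|\lesssim A\rho^{p-j}R^{-j},\qquad0\le j\le d+3.\tag{7}$$

**Symmetry.** Let $Q$ rotate the first two coordinates by $\pi/n$. Let $\Gamma=\{\pm Q^j\}$, a group of order $4n$, and set $\operatorname{sgn}(\pm Q^j)=(-1)^j$. Then $U_0\circ\gamma=\operatorname{sgn}(\gamma)U_0$.

Let $z$ be the point with $\zeta=(1,0,\dots,0)$. The global extrema of $U_0$ are the points $\gamma z$, with values $2A\operatorname{sgn}\gamma$. Equal neurons at all points of an orbit produce

$$S_w:=\sum_{\gamma\in\Gamma}\operatorname{sgn}(\gamma)\,\sigma_{\gamma w}.$$

### 4.2 Initial Weights

Write $r_i=|w_i(0)|$, $v_i=\hat w_i(0)$ and $\delta_i=\min_{l\ne i,\pm}|v_i\pm v_l|$. A neuron with $v_i\in\Omega$ has *destination* $\gamma$ if $\operatorname{sgn}\gamma=a_i$, the points $v_i$ and $\gamma z$ lie in the same component of $\Omega$, and their angles $\phi$ differ by less than $\pi/n$.

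**Lemma 4.1.** *With probability tending to one:*

1. *For all $i$ we have $h\le r_i\le\log m$ and $r_i\delta_i\ge h^2/N$. Moreover $\sum_i\delta_i^{-1-2s}\le Nmh^{-1-2s}$.*
2. *At most $N^2$ directions lie in $\Omega$. Each satisfies $r_i\ge1/N$, $\delta_i\ge10\ell$ and $|\sin n\phi(v_i)|\ge N^{-3}$. Any two satisfy $|I(v_i)-I(v_l)|\ge N^{-6}$.*
3. *For each $\gamma$ there is a set $\mathcal A_\gamma$ of exactly $k$ neurons with destination $\gamma$ and $\rho(v_i)\ge\rho_0^2$, such that*
$$\Big|\sum_{i\in\mathcal A_\gamma}r_i-k\Big|\le h^2.$$
*Their union $\mathcal A$ contains all neurons with $\rho(v_i)\ge\rho_0$. Each $\mathcal A_\gamma$ contains a designated neuron, its pilot, with $\rho(v_i)<\rho_0$ and $a_i\cos n\phi(v_i)\ge\frac12$.*

The rest of the proof is deterministic on this event. We call the neurons in $\mathcal A$ *active* and those in the complement $\mathcal P$ *pinned*.

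### 4.3 Symmetric Growth

Set $\mu=k\omega$, $r_*=A/(\mu R^3)$ and $\bar r_1=1+2At_1-N^3At_0/k$. The definitions give

$$1\le\bar r_1\lessapprox1,\qquad At_1\lessapprox h^2,\qquad\frac1{r_*}\lessapprox\Theta h^{3/2+s},\qquad\frac\omega K\le\omega t_1\lessapprox\Theta h^{1/2+s}.\tag{8}$$

For $t\ge t_1$, perfectly balanced clusters evolve by

$$\dot{\bar w}=\nabla\bar V_t(\bar w),\qquad\bar V_t:=U_0-P_t,\qquad P_t:=\mu TS_{\bar w(t)},\qquad\bar w(t_1)=\bar r_1z.\tag{9}$$

We write $\bar w=\bar r\bar v$ with $|\bar v|=1$, and set $P_t:=0$ for $t<t_1$.

**Lemma 4.2.** *For sufficiently large $B$, there is a cap $\mathcal C$ with center $z$ and radius $\sim R$ such that:*

1. *The solution of (9) converges to some $\bar w_\infty$, and $\bar v$ stays in the concentric cap of half the radius. The norm $\bar r\lesssim r_*$ increases until it reaches $cr_*$ and never falls below this value again. Moreover $\int_{t_1}^t|\dot{\bar v}|\lesssim R\bar r(t)/r_*$.*
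2. *For $v\in\mathcal C$, the eigenvalues of $\nabla^2\bar V_t(v)$ on $v^\perp$ lie in $[-CK,-K]$. The Hessian has Lipschitz constant $\lesssim K/R$ on $\mathcal C$.*
3. *On $\{\rho\le2\rho_0\}$ we have $|\nabla_{\mathbb S}^jP_t|\le m^{-10}$ for $j\le d+3$ and $t\le\infty$. Furthermore*
$$\int_0^\infty\sup_{\rho\le2\rho_0}|\nabla(P_\infty-P_t)|\,dt\le m^{-7}.$$

By homogeneity, the second item implies

$$\bar V_t(v')-\nabla\bar V_t(v)\cdot v'\le-cK|v-v'|^2,\qquad v,v'\in\mathcal C.\tag{10}$$

### 4.4 The Target

Let $\ell_i=\min\{\ell,\delta_i/10\}$ and $\chi_i(v)=\chi(\min_\pm|v\pm v_i|/\ell_i)$. These cutoffs have disjoint supports. For $i\in\mathcal P$, define the *pin*

$$\Pi_i(v)=-a_i\frac F{\ell_i}\big(1-|v\cdot v_i|\big),\qquad F=\frac{\ell^{1/2+s}}{\sqrt m\,\log m}.$$

Near $v_i$ it exerts the force $a_i\nabla\Pi_i(w)=-\frac F{\ell_i}(\hat w-v_i)$. For the pilot $i$ of $\mathcal A_\gamma$, define the *brake* $M_\gamma$ by

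$$G_\gamma=|\nabla_{\mathbb S}U_0(v_i)|,\qquad X_\gamma=\frac{U_0-U_0(v_i)}{G_\gamma\ell},\qquad M_\gamma=G_\gamma\ell\,\chi_i\,X_\gamma\,\chi(4|X_\gamma|).$$

For parameters $\vartheta\in[0,1]^\Gamma$, chosen later, set

$$U=U_0+\sum_{i\in\mathcal P}\chi_i(\Pi_i+P_\infty-U_0)-\sum_{\gamma}(1-\vartheta_\gamma)M_\gamma.$$

The function $U$ is smooth and even. The target is

$$f=f_{\mathcal P}+T^{-1}U,\qquad f_{\mathcal P}=\omega\sum_{i\in\mathcal P}a_i\sigma_{w_i(0)}.$$

It is Lipschitz and lies in $\mathcal X$. The potential in (4) becomes

$$V=U-P_t-Ty,\qquad y:=\begin{cases}f_\theta-f_{\mathcal P},&t<t_1,\\f_\theta-f_{\mathcal P}-\mu S_{\bar w},&t\ge t_1.\end{cases}\tag{11}$$

**Lemma 4.3.** *For all $\vartheta$ we have $\|f_{\theta(0)}-f\|_{H^s}\le1$.*

### 4.5 Transport

Active neurons reach their destinations, and a brake can delay its pilot.

**Lemma 4.4.** *Let $i\in\mathcal A_\gamma$. On an initial part of $[0,t_1]$, let $w$ solve*

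$$\dot w=a_i\nabla U(w)+e(t),\qquad w(0)=w_i(0),\qquad\int|e|\,dt\le\epsilon_1\le\Theta^{1/5}h^2.$$

*There is a release time $t_i^*\in[0,\infty]$ with the following properties.*

1. *$t_i^*=0$ unless $i$ is a pilot with $\vartheta_\gamma<1$, and $t_i^*=\infty$ for a pilot with $\vartheta_\gamma=0$.*
2. *We have $|w|\ge1/(2N)$, and $\hat w$ stays in its component of $\Omega$. Always $|U(\hat w)|\le2A$, and before release $|U(\hat w)|\le A$.*
3. *For $t\ge t_i^*+|w(t_i^*)|t_0$, we have $|\hat w-\gamma z|\lessapprox\epsilon_1+m^{-10}$.*

### 4.6 Stability

Pinned neurons are compared with $\bar w_i:=w_i(0)$. Their force defect is $q_i:=a_i\nabla(P_\infty-P_t)(w_i)$. For $t<t_1$, the output defect is $b:=\omega\sum_{i\in\mathcal A}a_i\sigma_{w_i}$. For $t\ge t_1$ we also need comparison curves for the active neurons.

**Lemma 4.5.** *Let numbers $1\lessapprox r_i'\lessapprox1$ have mean $\bar r_1$ on each $\mathcal A_\gamma$. Then there are curves $\bar w_i(t)$, $t\ge t_1$, $i\in\mathcal A_\gamma$, starting at $r_i'\gamma z$, with $\bar r\lessapprox|\bar w_i|\lessapprox\bar r$ and directions within $o(R)$ of $\gamma\bar v$. Their defects*

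$$q_i:=a_i\nabla\bar V_t(\bar w_i)-\dot{\bar w}_i,\qquad b:=\omega\sum_{i\in\mathcal A}a_i\sigma_{\bar w_i}-\mu S_{\bar w}$$

*satisfy*

$$\Big(\int_{t_1}^\infty|q_i|\,dt\Big)^2+\frac1\omega\int_{t_1}^\infty\|b\|^2\,dt\lessapprox\Theta h^{5/2+s}.$$

Let $\mathcal I=\mathcal P$ for $t<t_1$ and $\mathcal I=\mathcal P\cup\mathcal A$ for $t\ge t_1$. We monitor

$$Z(t):=\sum_{i\in\mathcal I}|w_i-\bar w_i|^2+\frac1\omega\int_0^t\|y\|^2,\qquad Z_*:=\Theta^{1/2}h^{5/2+s}.$$

**Lemma 4.6.** *As long as $Z\le Z_*$, we have $|w_i|\ge|\bar w_i|/2$ for $i\in\mathcal I$ and $|\hat w_i-v_i|<\ell_i$ for $i\in\mathcal P$. For $t\ne t_1$,*

$$\dot Z\le\frac2\omega\|b\|^2+2\sqrt{Z_*}\sum_{i\in\mathcal I}|q_i|.$$

There is no Grönwall factor in this inequality, which is why it can be used on an infinite time interval.

## 5 Proof of the Main Result

### 5.1 Proof of Lemma 4.1: Initial Weights

*Item 1.* Norms and directions are independent, with $\Pr[r_i\le t]\lesssim t^d$ and $\Pr[\delta_i\le t\mid v_i]\lesssim(t/h)^D$. The bounds on $r_i$ follow from a union bound. Since $\mathbb E\,r_i^{-D}<\infty$, the expected number of $i$ with $r_i\delta_i\le h^2/N$ is $\lesssim N^{-D}$. Since $1+2s<D$, we have $\mathbb E\,\delta_i^{-1-2s}\lesssim h^{-1-2s}$, and Markov's inequality applies.

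*Item 2.* The expected number of directions in $\Omega$ is $\lesssim N^{1+D/d}=o(N^2)$. Each violates one of the first three conditions with probability $\lesssim N^{-3}$.

By (6), the uniform measure on $\Omega$ has density $\lesssim N^3/m$ with respect to the volume of $g_0$. Since $|\partial_\alpha I|\ge1$, every set $\{|I-t|\le N^{-6}\}$ has $g_0$-volume $\lesssim N^{-6}$. So the expected number of bad pairs is $\lesssim N^{2+3-6}$.

*Item 3.* Call a neuron *mandatory* if $\rho(v_i)\ge\rho_0$. Call it a *candidate* if $\rho_0^2\le\rho(v_i)<\rho_0$ and $a_i\cos n\phi(v_i)\ge\frac12$. With high probability, there are $\lesssim N\rho_0^{-D}=o(k/\log m)$ mandatory neurons and $\gtrsim N\rho_0^{-2D}\gg k$ candidates for each destination. We condition on all directions and signs and fix $\gamma$.

Choose a constant $J\ge5$ with $N^Jh^2\to\infty$. Set aside one candidate as pilot, and $J$ groups of $\lceil N\rceil$ candidates. With high probability, the remaining candidates include $k$ norms in $[0,\frac12]$ and $k$ norms in $[\frac32,2]$.

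Take the pilot and the mandatory neurons with destination $\gamma$, and fill up to $k-J$ neurons with small norms. Then exchange small for large norms one at a time. The sum starts below $k-J$, ends above it and moves in steps of at most two. At some point it therefore equals $k-t$ with $|t-J|\le2$.

It remains to pick one neuron from each group so that their norms sum to $t$, up to $h^2$. We use a second moment argument, as in random partition problems [12]. Let $X$ count the valid choices. The sum of $J$ norms has a positive continuous density on $(0,\infty)$, so $\mathbb EX\gtrsim N^Jh^2\to\infty$. Two different choices are both valid with probability $\lesssim h^4$, and $\lesssim N^{2J-1}$ pairs of choices overlap. Thus

$$\operatorname{Var}X\lesssim\mathbb EX+N^{2J-1}h^4=o\big((\mathbb EX)^2\big),$$

and $X>0$ with high probability. ∎

### 5.2 Proof of Lemma 4.2: Symmetric Growth

Until $B$ is fixed, constants are independent of $B$. In the coordinates $\zeta$, the function $Y$ has a non-degenerate maximum at $z$. Let $\mathcal C$ have radius $c_1R/\sqrt B$, with $c_1$ small. On $\mathcal C$ we have $Y^B\ge\frac12$, $|\nabla_{\mathbb S}Y|^2\lesssim c_1^2/(BR^2)$ and $\nabla_{\mathbb S}^2Y\le-cR^{-2}$. Hence

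$$A\le U_0\le2A,\qquad\nabla_{\mathbb S}^2U_0\le-cBK\qquad\text{on }\mathcal C.\tag{12}$$

Let $\Sigma(v):=TS_v(v)$. By Lemma 6.3, $\Sigma\sim R^3$ and $|\nabla_{\mathbb S}^j\Sigma|\lesssim R^{3-j}$ for $j\le2$. Since $TS_v(v')=\frac1{4n}\langle S_v,S_{v'}\rangle$ is symmetric, (9) reads

$$X:=\dot{\bar r}=U_0-\mu\bar r\Sigma,\qquad W:=\bar r\dot{\bar v}=\nabla_{\mathbb S}U_0-\tfrac12\mu\bar r\nabla_{\mathbb S}\Sigma.$$

While $\bar v\in\mathcal C$, we have $X>0$ for $\bar r\le cr_*$ and $X<0$ for $\bar r\ge Cr_*$. This gives the claims on $\bar r$, and $\mu\bar r|\nabla_{\mathbb S}^j\Sigma|\lesssim AR^{-j}$. At half the radius of $\mathcal C$, the inward component of $\nabla_{\mathbb S}U_0$ is $\gtrsim\sqrt B\,A/R$. For large $B$, the direction $\bar v$ therefore never leaves the smaller cap.

Differentiating, covariantly in the case of $W$,

$$
\begin{aligned}
\dot X&=-\mu\Sigma X+\frac{|W|^2}{\bar r}-\frac\mu2\nabla_{\mathbb S}\Sigma\cdot W,\\
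\dot W&=\Big(\nabla_{\mathbb S}^2U_0-\frac{\mu\bar r}2\nabla_{\mathbb S}^2\Sigma\Big)\frac W{\bar r}-\frac\mu2X\nabla_{\mathbb S}\Sigma.
\end{aligned}
$$

We have $|X|\lesssim A\le K$ and $\mu R=K/r_*\lesssim K/\bar r$. By Young's inequality, $C\mu R^2|X||W|\le\frac12\mu\Sigma X^2+C\mu R|W|^2$. With (12), we can thus fix $B$ so large that

$$\frac d{dt}\big(X^2+|W|^2\big)\le-c\mu R^3\big(X^2+|W|^2\big),\qquad\frac d{dt}|W|\le-K|\dot{\bar v}|+C\mu R^2|X|.$$

Initially $|X|\le2A$, and $|W|\lesssim\mu\bar r_1R^2\le A$ by (8). The first inequality gives $\int|X|\lesssim r_*$ and

$$|\bar w(t)-\bar w_\infty|\lesssim r_*e^{-c\mu R^3(t-t_1)}.\tag{13}$$

The second gives

$$\int_{t_1}^t|\dot{\bar v}|\lesssim\frac R{r_*}\Big(\bar r_1+\int_{t_1}^t|X|\Big)\lesssim\frac{R\,\bar r(t)}{r_*}.$$

This proves Item 1. Item 2 follows from (7), (12), Lemma 6.3 and $\mu\bar r\lesssim A/R^3$, after enlarging $B$ if necessary.

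For Item 3, note that $R\ge m^{-1/2}$ and $\mu\bar r\le m$. Lemma 6.3 and the choice of $n$ give $|\nabla_{\mathbb S}^jP_t|\lesssim m^{1+j}\rho_0^{n-j}\le m^{-11}$. For $t\ge t_1$, (5) also gives $|\nabla(P_\infty-P_t)|\lesssim\mu|\bar w-\bar w_\infty|$. By (13) and $\mu R^3\ge m^{-5/2}$, the integral is $\lesssim m^{-10}(t_1+m^{5/2}\log m)=o(m^{-7})$. ∎

### 5.3 Proof of Lemma 4.3: Smoothness of the Target

We have

$$f_{\theta(0)}-f=\omega\sum_{i\in\mathcal A}a_i\sigma_{w_i(0)}-T^{-1}U.$$

Since $s<3/2$, the first term has $H^s$ norm $\lessapprox\omega$, which tends to zero.

By (7) and $\int\rho^{2(p-j)}\lesssim R^D$, we have $\|U_0\|_{H^j}\lesssim AR^{D/2-j}$ for $j\le d+3$. Interpolation and (3) give $\|T^{-1}U_0\|_{H^s}\lesssim AR^{-3/2-s}=1/\log m$.

For the other terms we use Lemma 6.1. The bumps $\chi_i(\Pi_i+P_\infty)$ have height $F\ell_i$, because $F\ell_i\ge m^{-10}$. By Lemma 4.1, they contribute to the squared norm

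$$\lesssim F^2\sum_i\ell_i^{-1-2s}\lesssim F^2m\ell^{-1-2s}=(\log m)^{-2}.$$

The bumps $\chi_iU_0$, $i\in\mathcal P$, and $M_\gamma$ vanish unless their center is in $\Omega$. So there are at most $N^2$ of them, all with $\ell_i=\ell$.

At a pilot, $G_\gamma\gtrsim A\rho^{p-1}/(RN)$. On the support of its cutoff, (7) therefore yields

$$|\nabla_{\mathbb S}^jU_0|=o(G_\gamma\ell^{1-j})\quad(2\le j\le d+3),\qquad G_\gamma\ell=o(A\rho^p).\tag{14}$$

Hence all these bumps have height $\lesssim A\rho_0^p=AN^{-40}$. They contribute $\lesssim N^2A^2N^{-80}\ell^{-3-2s}\le N^{-12}$. ∎

### 5.4 Proof of Lemma 4.4: Transport

We argue up to the first time at which $|w|<1/(2N)$, or $\rho<4\rho_0^3$, or $\hat w$ meets the pin or brake of another neuron. We show that this time does not occur.

Until then, $e$ adds a term to $\dot{\hat w}$ whose $g_0$-norm has time integral at most $2N\epsilon_1/R\lessapprox\Theta^{1/5}$. This is smaller than every power of $N$ below, and we call such errors *negligible*.

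*The brake.* Let $i$ be a pilot with $\vartheta_\gamma<1$. Let $t_i^*$ be the first time at which $a_iX_\gamma(\hat w)=\frac34$, or $\infty$ if there is none. Where $\chi_i=1$, we have $\nabla_{\mathbb S}U=\lambda\nabla_{\mathbb S}U_0$ with $\lambda\ge\vartheta_\gamma$, and $\lambda=\vartheta_\gamma$ if $|X_\gamma|\le\frac14$.

By (14), $|\nabla_{\mathbb S}U_0|=(1+o(1))G_\gamma$ near the pilot. So before $t_i^*$ the direction travels at most $(\frac34+o(1))\ell$, and it stays where $\chi_i=1$. There $0<a_iU\le A$, so the norm can decrease only negligibly. If $\vartheta_\gamma=0$, the direction moves only negligibly and $t_i^*=\infty$. After release, $a_iU_0$ increases up to negligible errors. Since $M_\gamma=0$ for $|X_\gamma|\ge\frac12$, the brake never acts again.

*The equations.* Let $\varphi=n(\phi-\phi(\gamma z))\in(-\pi,\pi)$, so that $a_iY=\rho^p\cos\varphi$. After release, introduce the time variable

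$$d\tau=\frac{A(1+BY^{B-1})\rho^{p-2}}{|w|\Lambda^2}\,dt.$$

Up to negligible errors, the direction satisfies

$$\frac{d\varphi}{d\tau}=-n^2\sin\varphi,\qquad\frac d{d\tau}\cot\alpha=-p\cos\varphi\cot\alpha.\tag{15}$$

Before release, the same equations hold with another speed $d\tau/dt\ge0$. In particular, $|\varphi|$ decreases up to negligible errors, so $|\varphi|\le\pi-N^{-3}/2$.

*No collisions.* Until $|\varphi|$ first reaches $N^{-3}/3$, we have $|\sin\varphi|\ge N^{-3}/4$. The choice of $n$ then gives $|\sin\varphi|^{-p/n^2}\le\rho_0^{-1/2}$, and the $g_0$-gradient of $I$ is $\lesssim N^4$. The equations (15) conserve $I$, so $I$ changes only negligibly. Thus $\cot\alpha\le I\le2\rho_0^{-5/2}$ and

$$\rho\gtrsim\rho_0^{5/2}.\tag{16}$$

On the support of $\chi_l$, with $v_l\in\Omega$, the function $I$ varies by $\lesssim N^4\ell/R=N^{-7}$. By Lemma 4.1, the trajectory misses these supports for $l\ne i$. By (16), it also misses those with $v_l\notin\Omega$.

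Afterwards $|\varphi|\le N^{-3}/2$. Then $\cot\alpha$ decreases up to negligible errors, so (16) persists. The supports with $v_l\in\Omega$ are still missed, because $|\sin n\phi|\ge0.9N^{-3}$ on them.

*Arrival.* In (15), $\log\tan(|\varphi|/2)$ decreases at rate $n^2$, so $|\varphi|\le1$ after $\tau\lesssim\log N$. From then on, $|\varphi|+\cot\alpha$ decays at rate at least one, up to the integrated perturbation. This quantity controls the $g_0$-distance to $\gamma z$. So the bound in Item 3 holds for $\tau\ge\log^2m$.

For $\tau\le\log^2m$, the bound $|U|\le2A\rho^p$ gives $|d\log|w||\le2\Lambda^2d\tau$, up to negligible errors. By (6), $|w|=(1+o(1))|w(t_i^*)|$ in this range. Later $a_iU\ge A$, and the norm grows up to negligible errors. Finally, (6) and (16) give $dt/d\tau\lesssim|w|N^{102}/K$. Hence $\tau=\log^2m$ is reached within time $|w(t_i^*)|t_0$ of the release. ∎

### 5.5 Proof of Lemma 4.5: Comparison Curves

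The neurons of a cluster have different norms and therefore turn at different speeds. We correct for this to first order. Let

$$\dot u=\nabla^2\bar V_t(\bar w)u,\qquad u(t_1)=z,\qquad\bar w_i:=\gamma(\bar w+o_iu),\qquad o_i:=r_i'-\bar r_1.$$

Then $|o_i|\lessapprox1$ and $\sum_{i\in\mathcal A_\gamma}\bar w_i=k\gamma\bar w$.

The Hessian annihilates $\bar v$ and is at most $-K/\bar r$ on $\bar v^\perp$. Hence $|u|\le1$. Let $u^\perp$ be the component of $u$ orthogonal to $\bar v$, and $\nu=|u^\perp|$. Then $\dot\nu\le-K\nu/\bar r+|\dot{\bar v}|$, so Lemma 4.2 gives

$$\nu(t)+\int_{t_1}^t\frac{K\nu}{\bar r}\lesssim\frac{R\,\bar r(t)}{r_*}\lesssim R.\tag{17}$$

From $\frac d{dt}(u\cdot\bar v)=u\cdot\dot{\bar v}$ we get $0\le u\cdot\bar v\le1$. Since $\bar r\ge\bar r_1$, the radial component $\tilde r_i=\bar r+o_i\,u\cdot\bar v$ satisfies $\bar r\lessapprox\tilde r_i\lessapprox\bar r$. The angle between $\bar w_i$ and $\gamma\bar v$ is $\lessapprox\nu/\bar r\lesssim R/r_*$, which is $o(R)$ by (8).

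By symmetry and homogeneity,

$$\gamma^{-1}q_i=\nabla\bar V_t\Big(\bar v+\frac{o_iu^\perp}{\tilde r_i}\Big)-\nabla\bar V_t(\bar v)-\nabla^2\bar V_t(\bar v)\frac{o_iu^\perp}{\bar r}.$$

Taylor's formula, Lemma 4.2 and $\nu\lesssim R$ give $|q_i|\lessapprox K\nu/\bar r^2$. We split the time integral where $\bar r=\sqrt{r_*}$ and apply (17) to both parts. This yields $\int|q_i|\lessapprox R/\sqrt{r_*}$.

Because the cluster sums are exact,

$$b=\omega\sum_\gamma\sum_{i\in\mathcal A_\gamma}a_i\mathcal R(\gamma\bar w,\bar w_i),$$

with the remainder $\mathcal R$ of Lemma 6.2. That lemma and (17) give

$$\frac1\omega\int\|b\|^2\lessapprox\omega\int\frac{\nu^3}{\bar r}\lesssim\frac{\omega R^3}K\le\frac{R^2}{r_*}.$$

Finally, $R^2/r_*\lessapprox\Theta h^{7/2+s}$ by (8). ∎

### 5.6 Proof of Lemma 4.6: Stability

For $i\in\mathcal I$, let $\Delta_i=w_i-\bar w_i$, and let $\xi_i$ be the distance between the directions of $w_i$ and $\bar w_i$. Then

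$$|\bar w_i|\xi_i\le2|\Delta_i|\le2\sqrt{Z_*}\le2\Theta^{1/4}h.\tag{18}$$

This gives $|w_i|\ge|\bar w_i|/2$. It also shows that for $t\ge t_1$ the neurons of $\mathcal A_\gamma$ stay in $\gamma\mathcal C$, where $U=U_0$.

*The pins hold.* Let $i\in\mathcal P$. While $\xi_i\le\ell_i$, (11) gives

$$\dot w_i=-\frac F{\ell_i}(\hat w_i-v_i)+q_i-a_i\nabla Ty(w_i).$$

The quantity $|w_i|-w_i\cdot v_i=|w_i|\xi_i^2/2$ starts at zero. Its derivative is at most

$$-\frac F{\ell_i}\xi_i^2+\xi_i(|q_i|+\|y\|)\le\frac{\ell_i}{4F}(|q_i|+\|y\|)^2.$$

We have $\int(|q_i|+\|y\|)^2\lesssim\omega Z_*$. Lemma 4.1 gives $\omega h^{5/2+s}\lessapprox Fr_i\ell_i$. Therefore

$$\frac{\xi_i^2}{\ell_i^2}\lesssim\frac{\omega Z_*}{Fr_i\ell_i}\lessapprox\Theta^{1/2},$$

and $\xi_i$ never reaches $\ell_i$.

*Monotonicity.* For any one-homogeneous $W$ and unit vectors $v,v'$,

$$
\begin{aligned}
&\big(\nabla W(v)-\nabla W(v')\big)\cdot(rv-r'v')\\
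&\qquad=r\big[W(v)-\nabla W(v')\cdot v\big]+r'\big[W(v')-\nabla W(v)\cdot v'\big].
\end{aligned}
$$

We apply this to the pins and, using (10), to the active neurons. It follows that

$$\frac12\frac d{dt}\sum_{\mathcal I}|\Delta_i|^2\le-\mathcal D+\sum_{\mathcal I}|q_i||\Delta_i|-\sum_{\mathcal I}a_i\nabla Ty(w_i)\cdot\Delta_i,$$

with dissipation

$$\mathcal D=\sum_{\mathcal P}\frac F{2\ell_i}r_i\xi_i^2+cK\sum_{\mathcal A\cap\mathcal I}|\bar w_i|\xi_i^2.$$

For an index set $\mathcal J$, let $\mathcal R_{\mathcal J}=\omega\sum_{i\in\mathcal J}a_i\mathcal R(w_i,\bar w_i)$. In both time ranges, $\omega\sum_{\mathcal I}a_i(\sigma_{w_i}-\sigma_{\bar w_i})=y-b$. Hence

$$
\begin{aligned}
-\sum_{\mathcal I}a_i\nabla Ty(w_i)\cdot\Delta_i&=-\frac1\omega\langle y,y-b+\mathcal R_{\mathcal I}\rangle\\
&\le-\frac{\|y\|^2}{2\omega}+\frac{\|b\|^2+\|\mathcal R_{\mathcal I}\|^2}\omega.
\end{aligned}
$$

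It remains to show $\omega^{-1}\|\mathcal R_{\mathcal I}\|^2\le\mathcal D$. For pinned neurons, Lemma 6.2, (18), $\ell_i\le\min\{h,\delta_i\}$ and $r_i\ge h$ give

$$
\begin{aligned}
\frac{\|\mathcal R_{\mathcal P}\|^2}\omega&\lesssim\omega\sum_{i\in\mathcal P}\frac{r_i\xi_i^2}{\ell_i}\Big(\ell_ir_i\xi_i+\sum_{l\in\mathcal P}r_l\xi_l^2\Big)\\
&\lesssim\frac\omega F\Big(h\sqrt{Z_*}+\frac{Z_*}h\Big)\mathcal D\lessapprox\Theta^{1/4}\mathcal D.
\end{aligned}
$$

The last step uses $\omega/F\lessapprox h^{-1/2-s}$. There are only $4nk\lessapprox1$ active neurons, so by (8) and (18),

$$\frac{\|\mathcal R_{\mathcal A\cap\mathcal I}\|^2}\omega\lessapprox\omega\sum_{\mathcal A\cap\mathcal I}|\bar w_i|^2\xi_i^3\lesssim\frac\omega K\mathcal D\lessapprox\Theta\mathcal D.$$

Both terms are $o(\mathcal D)$. ∎

### 5.7 Proof of Theorem 2.1: Main Result

*Step 1: The flow up to time $t_1$.* Let $\vartheta$ be arbitrary. As long as $Z\le Z_*$, the perturbation $e=-a_i\nabla Ty(w_i)$ of an active neuron satisfies $\int|e|\le\epsilon_1:=(t_1\omega Z_*)^{1/2}$. By (8) and $m^{-1/2}\le h$,

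$$\epsilon_1^2\lessapprox\Theta h^{1/2+s}Z_*=\Theta^{1/2}m^{-1/2}h^3\le\Theta^{1/2}h^4.\tag{19}$$

So Lemma 4.4 applies. Together with $At_1\lessapprox h^2$, it gives $|w_i-r_i\gamma z|\lessapprox h$ for $i\in\mathcal A_\gamma$. The norms are balanced by Lemma 4.1, so $\|b-\mu S_z\|\lessapprox\omega h$. Since $\|S_z\|\lesssim R^{3/2}$, we obtain $\|b\|\lessapprox\omega h$.

Lemmas 4.6 and 4.2 now yield

$$Z\lessapprox\omega t_1h^2+m^{-6}\lessapprox\Theta^{1/2}Z_*.$$

Thus $Z=o(Z_*)$. By continuity, the solution exists and these bounds hold up to time $t_1$.

*Step 2: Exact balance.* The functions

$$\Xi_\gamma(\vartheta):=\sum_{i\in\mathcal A_\gamma}|w_i(t_1)|-k\bar r_1$$

are continuous on $[0,1]^\Gamma$. Define the lost growth $\beta_i:=r_i+2At_1-|w_i(t_1)|$. By Lemma 4.1 and the definition of $\bar r_1$,

$$\Big|\Xi_\gamma-N^3At_0+\sum_{i\in\mathcal A_\gamma}\beta_i\Big|\le h^2\le At_0.$$

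The radial speed is $a_iU(\hat w_i)$, up to the perturbation. Lemma 4.4 therefore gives

$$\beta_i\ge A\min\{t_i^*,t_1\}-h^2\quad\text{always},\qquad\beta_i\le5NAt_0\quad\text{if }t_i^*=0.$$

For the upper bound, arrival takes time at most $Nt_0$. After arrival, $2A-a_iU\lesssim K|\hat w_i-\gamma z|^2$, whose time integral is at most $h^2$ by (19).

If $\vartheta_\gamma=1$, all release times in $\mathcal A_\gamma$ vanish, and $\Xi_\gamma>0$ because $k\le N^{3/2}$. If $\vartheta_\gamma=0$, the pilot is never released, and $\Xi_\gamma<0$.

The Poincaré–Miranda theorem states that a continuous map on a cube has a zero if each component has opposite signs on the corresponding pair of faces. We fix $\vartheta$ with $\Xi_\gamma(\vartheta)=0$ for all $\gamma$.

For this choice, every $\beta_i$ is at most $2N^3At_0$. So $t_i^*\le3N^3t_0$ and $|w_i(t_i^*)|\le N^{114}$. Hence all active neurons have arrived by time $t_1$. With $r_i':=|w_i(t_1)|$, Lemma 4.4 and (19) give

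$$\sum_\gamma\sum_{i\in\mathcal A_\gamma}|w_i(t_1)-r_i'\gamma z|^2\lessapprox\epsilon_1^2+m^{-20}\lessapprox\Theta Z_*.\tag{20}$$

*Step 3: The flow after time $t_1$.* By Step 2, Lemma 4.5 applies to the numbers $r_i'$. By (20), we still have $Z(t_1)=o(Z_*)$ after including the active neurons. As long as $Z\le Z_*$, Lemmas 4.6, 4.5 and 4.2 give

$$Z(t)-Z(t_1)\lessapprox\Theta^{1/2}Z_*+\sqrt{Z_*}\,\big(\Theta^{1/4}\sqrt{Z_*}+m^{-6}\big).$$

Hence $Z=o(Z_*)$ for all times. The weights remain bounded and away from zero, so the solution is global and unique. Moreover $\int_0^\infty\|y\|^2\,dt<\infty$.

*Step 4: The error.* By (11), $T(f-f_\theta+y)=\bar V_t$ on $\mathcal C$ for $t\ge t_1$. Choose $v,v'\in\mathcal C$ at distance $\sim R$. By (10), $|\nabla\bar V_t(v)-\nabla\bar V_t(v')|\gtrsim KR$. The Hölder bound in (5) yields

$$\|f-f_\theta+y\|\gtrsim KR^{1/2}=R^s/\log m.$$

The loss is non-increasing and $\liminf_{t\to\infty}\|y\|=0$. Therefore, for all $t\ge0$,

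$$\|\kappa(t)\|\ge\frac{cR^s}{\log m}=\frac{c\,m^{-(1-2\varepsilon)s/D}}{\log m}\ge m^{-(1-\varepsilon)s/D}.$$

With Lemma 4.3, this proves Theorem 2.1 and the lower bound in Corollary 2.2. ∎

## 6 Technical Supplements

### 6.1 Sums of Bumps

**Lemma 6.1.** *Let $u_i$ be smooth even functions with disjoint supports. Assume that $u_i$ is supported in two antipodal caps of radius $\lesssim\ell_i\le1$. Assume that it has height $H_i$, meaning $|\nabla_{\mathbb S}^ju_i|\lesssim H_i\ell_i^{-j}$ for $j\le d+3$. Then*

$$\Big\|T^{-1}\sum_iu_i\Big\|_{H^s}^2\lesssim\sum_iH_i^2\ell_i^{-3-2s}.$$

*Proof.* For $j=0$ and $j=d+3$, disjointness gives

$$\Big\|\sum_ic_iu_i\Big\|_{H^j}^2\lesssim\sum_ic_i^2H_i^2\ell_i^{D-2j}.$$

Interpolate the linear map $(c_i)\mapsto\sum_ic_iu_i$ to the order $j=s+(D+3)/2$ and apply (3). ∎

### 6.2 Linearization of the ReLU

**Lemma 6.2.** *Let $\mathcal R(w,\bar w)(x):=\sigma_{\bar w}(x)-1_{w\cdot x>0}\,\bar w\cdot x$, and let $\xi$ be the distance between the directions of $w$ and $\bar w$. Then*

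$$\|\mathcal R(w,\bar w)\|^2\lesssim|\bar w|^2\xi^3.$$

*Consider a second pair $w',\bar w'$. If the directions of $\bar w$ and $\pm\bar w'$ have distance at least $\delta$, then*

$$|\langle\mathcal R(w,\bar w),\mathcal R(w',\bar w')\rangle|\lesssim|\bar w||\bar w'|\,\xi^2\xi'^2/\delta.$$

*Proof.* The remainder vanishes unless $w\cdot x$ and $\bar w\cdot x$ have different signs. So it is supported in the band $|\bar w\cdot x|\le|\bar w|\xi$ and bounded by $|\bar w|\xi$. This band has measure $\lesssim\xi$. The cone over the intersection of two bands lies in the intersection of two slabs with the unit ball, which has volume $\lesssim\xi\xi'/\delta$. ∎

### 6.3 Alternating Polygons

**Lemma 6.3.** *Let $v\in\mathbb S$ with $|v-z|\le R/n$. With constants depending only on $d$ and $n$:*

1. *For $j\le2$, we have $|\nabla_{\mathbb S}^jTS_v|\lesssim R^{3-j}$ within distance $R$ of $z$, and the second derivatives have Lipschitz constant $\lesssim1$ there.*
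2. *The function $\Sigma(v)=TS_v(v)=\frac1{4n}\|S_v\|^2$ satisfies $\Sigma\sim R^3$ and $|\nabla_{\mathbb S}^j\Sigma|\lesssim R^{3-j}$ for $j\le2$.*
3. *On $\{\rho\le2\rho_0\}$ we have $|\nabla_{\mathbb S}^jTS_v|\lesssim R^{-2j}\rho_0^{n-j}$ for $j\le d+3$.*

*Proof.* The arc-cosine formula [5] gives, for $u\in\mathbb S$,

$$TS_v(u)=c_d\sum_{l=0}^{2n-1}(-1)^l\Psi(u\cdot Q^lv),\qquad\Psi(t)=\sqrt{1-t^2}+t\arcsin t.$$

The alternating sum annihilates trigonometric polynomials in $l\pi/n$ of degree less than $n$.

*Items 1 and 2.* We have $\Psi(\cos\psi)=\frac\pi2\cos\psi+(\sin\psi-\psi\cos\psi)$. The first term is annihilated. The second is $\psi^3$ times a smooth function of $\psi^2$, and all angles $\psi$ that occur are $\lesssim R$. This proves the upper bounds.

For the lower bound, take an even bump $\eta$ at scale $R$ that equals one at $\pm v$ and vanishes on the rest of the orbit of $v$. By Lemma 6.1,

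$$2=\langle S_v,T^{-1}\eta\rangle\lesssim\|S_v\|R^{-3/2}.$$

*Item 3.* By evenness, let $u$ lie in the upper hemisphere, with pole $e_d$. Split vectors as $u=(u',u'')\in\mathbb R^2\times\mathbb R^{d-2}$ and set $t_*=u''\cdot v''$. For some angle $\phi_*$,

$$u\cdot Q^lv=t_*+|u'||v'|\cos(\phi_*-l\pi/n).$$

We have $2(1-t_*)=|u'|^2+|v'|^2+|u''-v''|^2$, with $|v'|\sim R$ and $|v-e_d|\lesssim R$. Also $t_*\ge-CR$. Hence

$$1-|t_*|\gtrsim R^2+|u-e_d|^2,\qquad\frac{|u'||v'|}{1-|t_*|}\lesssim\frac{R|u'|}{R^2+|u-e_d|^2}\sim\rho(u).$$

The $j$-th ambient derivative of the sum is $\sum_l(-1)^l\Psi^{(j)}(u\cdot Q^lv)(Q^lv)^{\otimes j}$. Expand $\Psi^{(j)}$ at $t_*$ up to degree $n-j-1$. All these terms are annihilated. Since $\Psi$ is holomorphic and bounded in the unit disc, Cauchy's estimate bounds the remainder by $C(1-|t_*|)^{-j}\rho(u)^{n-j}$. Covariant derivatives are bounded by ambient derivatives of at most the same order. ∎
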